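# Factor-2 approximability of node-deletion problems is undecidable unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider node-deletion problems for graph properties given by finitely many forbidden induced subgraphs. Fujito asked in 1998 which node-deletion problems can be approximated within a factor of 2, the ratio known for vertex cover. We show that, unless P = NP, these problems have no effective characterization. For every constant C, we construct from a Turing machine M a finite set of forbidden graphs with the following behavior. If M does not halt, the weighted node-deletion problem has a deterministic polynomial-time 2-approximation. If M halts, even the unweighted problem is NP-hard to approximate within C. Hence, unless P = NP, for no c ≥ 2 can the finite sets that give c-approximable problems be recursively enumerated.

## 1. Introduction

Let π be a graph property. An instance of the *node-deletion problem* ND(π) is a graph with nonnegative node weights. The task is to remove a node set of least weight so that the remaining graph satisfies π. The property is *hereditary* if it passes to induced subgraphs, and *nontrivial* if it holds for infinitely many graphs and fails for infinitely many.

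Lewis and Yannakakis [18] proved that ND(π) is NP-hard for every nontrivial hereditary π. Their reductions start from vertex cover (VC) and preserve approximation ratios, so the ratio 2 of VC is the benchmark for the whole class. Fujito [12] attained it for several properties with a single local ratio scheme, and raised the following question:

> Which node-deletion problems can be approximated within a factor of 2?

### 1.1. Known results on approximation ratios

If π has finitely many minimal forbidden graphs, ND(π) can be approximated within the order of the largest one [19]. Ratio 2 is known for maximum degree one and for infinitely many matroidal properties [12, 13], and for disjoint unions of cliques [2]. Some constant ratio is known for bounded treewidth [24].

On the negative side, excluding a fixed 2-connected subgraph on k nodes is hard to approximate within k − 1 − ε unless NP ⊆ BPP [14]. Reducing the density to a fixed integer of at least 2 is NP-hard to approximate within o(log n) [5]. VC is hard to approximate within 2 − ε under the Unique Games Conjecture [15], and a recent preprint [21] removes that assumption.

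For constraint satisfaction problems there is a general theory. Under the Unique Games Conjecture, the best ratio of a maximum constraint satisfaction problem can be computed to any precision [22], and that of a strict monotone problem is the integrality gap of a linear program [16]. One might expect something similar for finite sets of forbidden graphs. However, some structural questions about such sets are undecidable, as Braunfeld [4] showed for the joint embedding property.

### 1.2. Our results and outline of the paper

Our main result (Theorem 9) is the following.

> For every constant C, a Turing machine M can be effectively translated into a finite set of forbidden induced subgraphs. The resulting node-deletion problem has a polynomial-time 2-approximation if M does not halt, and is NP-hard to approximate within C if M halts.

Thus, unless P = NP, every effectively verifiable sufficient condition for ratio 2 misses some problem that has this ratio. This remains so if the condition only has to guarantee ratio C.

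Neither side of the gap can be improved. The constant C cannot be replaced by an unbounded function, by the bound from [19]. Granted the hardness of VC within 2 − ε, no nontrivial hereditary property admits a ratio below 2.

Most of the work lies in reaching ratio 2. A computation is encoded by many local conditions, and the algorithm must enforce all of them on arbitrary weighted graphs. Handling the conditions one after another would add up their costs.

After the definitions in Section 2, we avoid this in two steps. Section 3 shows that arbitrary binary relations can be simulated in uncolored graphs without losing the ratio 2. Section 4 recasts arbitrary conditions on three elements so that enforcing them leaves enough room to solve one more covering problem, provided its hypergraph is acyclic. Section 5 gives conditions on three elements that force acyclicity when M does not halt, and derives the main theorem. A hardness lemma is proved in Section 6, and Section 7 concludes.

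## 2. Notation and definitions

For a set Ω of graphs, ND(Ω) is the node-deletion problem for the property of having no induced subgraph in Ω. A problem is *c-approximable* if it has a deterministic polynomial-time algorithm with ratio at most c. For functions w and x on a finite set, we write w(X) = Σ_{u∈X} w(u) and w·x = Σ_u w(u)x(u).

A *hitting set* of a hypergraph H meets every edge, and τ(H) is the least size of one. A *fractional hitting set* is a function x ≥ 0 with x(e) ≥ 1 for every edge e. The *girth* of H is the girth of its vertex–edge incidence graph, and H is *acyclic* if that graph is a forest.

The incidence matrix of an acyclic hypergraph is totally unimodular, because each square submatrix has a row or column with at most one nonzero entry. So if H is acyclic, w ≥ 0, and x is a fractional hitting set, then a hitting set of weight at most w·x can be found in polynomial time.

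A *structure* over a finite color set Γ is a finite set U with a map κ: U × U → Γ. Substructures are obtained by restricting κ. A suitable Γ records any finite list of unary and binary relations. A universal condition in three variables, with equality allowed, then amounts to forbidding some substructures with at most three elements.

Let 𝒬 be a finite family of nonempty structures. A subset of U is *forbidden* if it induces a copy of a member of 𝒬. The problem SD(𝒬) asks for a minimum-weight hitting set of the forbidden subsets of a weighted structure. We call SD(𝒬) *2-roundable* if any rational fractional hitting set x can be converted in polynomial time into a solution of weight at most 2w·x.

## 3. Generic reduction from structures to graphs

Fix Γ and 𝒬. Choose m ≥ 2 and a surjection φ: {0,1}^m → Γ, and put L = 2m + 3. A *labeling* of a graph assigns to each node a label from {1, …, L}. A pair of labels is *admissible* if the labels are consecutive, or if one is 1 and the other is even.

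An edge joining consecutive labels is a *track edge*. A *chain* is a path Y = (Y₁, …, Y_L), not necessarily induced, in which Y_i has label i. For chains Y and Z, possibly equal, put

κ(Y, Z) = φ(β₁, …, β_m), where β_j = 1 if and only if Y₁ is adjacent to Z_{2j+2}.

Every set of chains is thereby a structure. A labeling is *valid* if the following hold.

- **(L1)** Two nodes with odd labels are adjacent exactly when their labels are equal. Two nodes with even labels are adjacent exactly when their labels differ.
- **(L2)** The labels of adjacent nodes of opposite parity form an admissible pair.
- **(L3)** No track edge joins a node of a chain to a node outside that chain.
- **(L4)** No set of pairwise disjoint chains forms a copy of a member of 𝒬.

Let π_𝒬 be the property of having a valid labeling. It is hereditary.

Each failure of these conditions is witnessed by a node set, which we call a *violation*. It is a pair of nodes, a chain with one more node, or a union of chains. Its size is at most a constant ρ computable from 𝒬.

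Under (L1), odd label classes are cliques and even label classes are independent sets. A clique and an independent set share at most one node. Therefore:

**(∗)** If two labelings of a graph both satisfy (L1), their parities differ on at most L²/2 nodes.

Arguments based on (∗) are familiar from sparse–dense and matrix partitions [7, 8]. We use them in Lemmas 1 and 3.

**Lemma 1.** *The property π_𝒬 has finitely many minimal forbidden induced subgraphs, and they can be computed from 𝒬.*

**Proof.** Call an assignment of parities to the nodes *bad* if no valid labeling has these parities. We first show that a bad assignment is already bad on an induced subgraph with at most b = L + ρ·L! nodes.

Suppose that the odd nodes do not induce a disjoint union of at most m + 2 cliques, or that the even nodes do not induce a complete multipartite graph with at most m + 1 parts. Then at most L nodes show this.

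Otherwise choose a representative of each clique and each part. At most L! labelings with the given parities satisfy (L1). Choose a violation for each, and take these together with the representatives. Any labeling of this set that has the given parities and satisfies (L1) is the restriction of one of the labelings considered, so it is invalid. This proves the claim.

Now let G be a minimal forbidden graph and z one of its nodes. Let χ be the parity assignment of a valid labeling of G − z, extended arbitrarily to z. For a node set D, let χ_D be obtained by reversing χ on D. Every χ_D is bad, so we can choose a set W_D of at most b nodes on which it is bad.

Form a tree with root D = ∅. If |D| < L², the children of D are the sets D ∪ {u} with u ∈ W_D − D. The union W of the sets W_D over the tree has at most b^{L²+2} nodes.

Suppose that G[W] has a valid labeling, and let Δ ⊆ W be the set where its parities differ from χ. By (∗), |Δ| ≤ L²/2 + 1 ≤ L². If a tree node D is contained in Δ, these parities must differ from χ_D somewhere on W_D, necessarily at a node of Δ − D. So D has a child contained in Δ. Starting from the root, we obtain an infinite branch, which is impossible.

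Hence G[W] is forbidden, and W = V(G) by minimality. The minimal forbidden graphs can now be found by exhaustive search. □

**Lemma 2.** *Suppose that SD(𝒬) is 2-roundable. Then, given a weighted graph with a labeling, the problem of hitting all violations is 2-approximable.*

**Proof.** Compute an optimal fractional hitting set x of the violations. First delete all nodes u with x(u) ≥ 1/2. This removes the violations of (L1) and (L2).

Call a chain Y of the remaining graph *light* if x(Y) < 1/2. If a track edge joins a light chain Y to a node u outside it, then Y ∪ {u} is a violation. In that case x(u) > 1/2, so u has been deleted. Every light chain is therefore a connected component with respect to the remaining track edges. In particular, it is disjoint from all other remaining chains.

Let V′ consist of the remaining nodes outside the light chains. Direct the track edges on V′ toward the larger label. The chains in V′ are the directed paths from label 1 to label L, and each has length at least 1 under the node lengths 2x. By the max-flow min-cut theorem, we can meet them all with a node set of weight at most 2Σ_{u∈V′} w(u)x(u). Delete this set.

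Finally, consider the structure formed by the light chains. By the constraints for (L4), the map Y ↦ x(Y) is a fractional hitting set of its forbidden subsets. Give each light chain the weight of its cheapest node, round, and delete the cheapest node of every selected chain. This costs at most twice the sum of w(u)x(u) over the nodes of the light chains.

The surviving chains are light and contain no forbidden subset, so (L3) and (L4) hold. The three deletions were charged to disjoint node sets, so their total weight is at most 2w·x. □

It remains to find the labeling. For this we combine the local ratio method [3, 12] with the following theorem of Chudnovsky and Seymour [6].

> Let J₁ be a disjoint union of cliques and J₂ a complete multipartite graph. There is a constant s such that every graph with no induced J₁ or J₂ has a partition (A, B) of its nodes in which A has clique number at most s and B has independence number at most s.

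**Lemma 3.** *If SD(𝒬) is 2-roundable, then ND(π_𝒬) is 2-approximable.*

**Proof.** Let J consist of 2L disjoint cliques with 2L nodes each. In J and in its complement, every clique and every independent set has at most 2L nodes. A graph satisfying π_𝒬 is covered by L such sets. Thus every solution contains at least half of the 4L² nodes of any induced copy of J or its complement.

While the nodes of positive weight contain such a copy, subtract its least weight from each of its nodes. Write w = w₀ + w′, where w₀ is the total subtracted. For an optimal solution X\* in the input graph G we have

w₀(V(G)) ≤ 2w₀(X\*).

Let G′ be induced by the nodes with w′ > 0. By the theorem above it has a partition (A, B), with s depending only on L. By Ramsey's theorem, two such partitions of the same graph differ on at most 2·4^s nodes. So we can find one in polynomial time by inserting the nodes one by one and trying all changes of bounded size.

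Fix a valid labeling λ\* of G′ − X\*. At most sL of its odd nodes lie in A, and at most sL of its even nodes lie in B. Guess these nodes, and guess one representative of each label that λ\* uses. The first guess determines the parity of every node of G′ − X\*. By (L1), adjacency to the representatives then determines its label.

For each of the polynomially many guesses, label all of G′ by this rule, using an arbitrary label where the rule gives no unique answer, and apply Lemma 2 with weights w′. Every output is a solution in G′. One labeling agrees with λ\* on G′ − X\*, so the best output X′ has w′(X′) ≤ 2w′(X\*).

The set X = X′ ∪ (V(G) − V(G′)) is a solution in G, and

w(X) ≤ w₀(V(G)) + w′(X′) ≤ 2w(X\*). □

**Theorem 4.** *From 𝒬 one can compute a finite set Ω of graphs and a constant L with the following properties.*

*(i) If SD(𝒬) is 2-roundable, then ND(Ω) is 2-approximable.*

*(ii) From a structure (U, κ) one can construct in polynomial time a graph G such that, with unit weights, the optima of SD(𝒬) and ND(Ω) satisfy opt(G) ≤ opt(U) ≤ opt(G) + L².*

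**Proof.** Let Ω be given by Lemma 1. Part (i) is Lemma 3.

For (ii), take disjoint chains Y^u for u ∈ U. For every ordered pair (u, v), including u = v, add edges between Y^u₁ and the nodes Y^v_{2j+2}, 1 ≤ j ≤ m, so that κ(Y^u, Y^v) = κ(u, v). None of these is a track edge. For each admissible pair, add |U| + L² disjoint edges on new nodes carrying that pair of labels. Finally, add the edges required by (L1). Call the graph G and its labeling λ.

The only chains are the Y^u, and (L1)–(L3) hold. Deleting Y^u₁ for each u in a solution of SD(𝒬) makes λ valid. Hence opt(G) ≤ opt(U) ≤ |U|.

Conversely, let X be optimal in G and let λ′ be a valid labeling of G − X. Let D be the set of nodes where λ and λ′ differ in parity, so |D| ≤ L²/2 by (∗). In G − X − D, each admissible pair retains one of its added edges, and by (L1) the two labelings have the same classes. So λ′ = σ∘λ there, for a parity-preserving permutation σ. By (L2), σ is an automorphism of the graph of admissible pairs.

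In that graph, 1 is the only odd label of degree at least 3. Removing it leaves the path 2, …, L, whose ends have different parities. Thus σ is the identity, and λ is valid on G − X − D. The elements u whose chains meet X ∪ D therefore form a solution of SD(𝒬). □

## 4. Conditions on three elements

Let 𝒜 and ℬ be finite families of nonempty structures over Γ, where the members of 𝒜 have at most three elements. A *model* is a structure containing no member of 𝒜. A *block* is a subset inducing a member of ℬ.

Enforcing 𝒜 directly may already cost a factor of 3. We therefore split each element into three sorts, which makes the conditions tripartite. The sorts also have to be tied together, and this too will be done by tripartite conditions.

A *sorted structure* is a structure (U, κ) together with a sort in {1, 2, 3} for each element and a symmetric relation ≈ between elements of different sorts. We regard every structure over Γ × {0,1} × {1,2,3} as a sorted structure. The sort is read from the diagonal, and ≈ is read from the ordered pairs whose first element has the smaller sort.

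A *triple* is a sequence (u₁, u₂, u₃) in which u_i has sort i. It is *consistent* if some model has elements a₁, a₂, a₃, not necessarily distinct, such that

- κ(u_i, u_j) = κ(a_i, a_j) for all i and j, and
- u_i ≈ u_j if and only if a_i = a_j, for all i ≠ j.

A *point* is a triple p = (p₁, p₂, p₃) whose elements are pairwise related by ≈. For points p and q, write p ≡ q if p₁ ≈ q₂, and put κ̂(p, q) = κ(p₁, q₂). A *configuration* is a set of points, no two related by ≡, which under κ̂ forms a member of ℬ.

Let 𝒬 be the family that forbids the inconsistent triples and the sets of elements of configurations. It is finite and computable.

**Lemma 5.** *Suppose that all triples of a sorted structure are consistent. Then ≡ is an equivalence relation, and κ̂ makes its classes into a model. Each class P is a product P₁ × P₂ × P₃, and the sets P_i, over all P and i, are pairwise disjoint.*

**Proof.** Let p and q be points, and let {i, i′, j} = {1, 2, 3}. The elements p_i, p_{i′}, q_j form a consistent triple with p_i ≈ p_{i′}. So κ(p_i, q_j) = κ(p_{i′}, q_j), and p_i ≈ q_j if and only if p_{i′} ≈ q_j. The index of q can be changed in the same way. These changes connect the six pairs

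(1,2), (3,2), (3,1), (2,1), (2,3), (1,3).

Hence, for all i ≠ j,

κ(p_i, q_j) = κ̂(p, q), and p_i ≈ q_j if and only if p ≡ q. (1)

Consistency of p itself gives κ(p_i, p_i) = κ̂(p, p).

Now let p, q, r be any points, and apply consistency to (p₁, q₂, r₃). We obtain three elements of a model on which equality and κ agree with ≡ and κ̂ on p, q, r. It follows that ≡ is an equivalence relation, that κ̂ is well defined on its classes, and that any three classes form a model. So all the classes together form a model.

Let P_i be the set of i-th coordinates of the points in P. If p_i = q_i, then p_i ≈ q_j for j ≠ i, so p ≡ q by (1). This gives disjointness. If p, q, r ∈ P, then (p₁, q₂, r₃) is a point by (1), and it lies in P because it shares a coordinate with p. □

The rounding below uses correlated thresholds, as in Lovász's theorem on covers of partite hypergraphs (see [1]). Here the distribution is chosen so that each surviving element can still pay its fractional value.

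**Theorem 6.** *(i) If the blocks of every model form an acyclic hypergraph, then SD(𝒬) is 2-roundable.*

*(ii) From a model one can construct in polynomial time an instance of SD(𝒬) whose optimum, with unit weights, is the least size of a hitting set of the blocks.*

**Proof.** (i) Let x be a fractional hitting set. Choose t uniformly from [0, 1/3]. Give one sort, chosen uniformly, the threshold t, and give the other two the threshold (1 − t)/2. Delete every element u for which x(u) is at least the threshold of its sort. The thresholds sum to 1, so the set U′ of survivors contains no inconsistent triple.

Apply Lemma 5 to U′. Its configurations are obtained by taking a block of the model of classes and choosing any one point from each class of that block. For a class P put

y(P) = Σ_{i=1}^{3} min_{u∈P_i} x(u) and ω(P) = min_i w(P_i).

Since P is a product, y(P) is the x-value of one of its points. So y is a fractional hitting set of the blocks. By disjointness of the sets P_i,

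ω·y ≤ Σ_{u∈U′} w(u)x(u).

The blocks form an acyclic hypergraph, so we can hit them with classes of total ω-weight at most ω·y. For each selected class, delete a cheapest one of P₁, P₂, P₃. This destroys all its points, so we obtain a solution.

An element with x-value z is deleted in the first stage with probability

- f(z) = z for 0 ≤ z ≤ 1/3,
- f(z) = 4z − 1 for 1/3 ≤ z ≤ 1/2,
- f(z) = 1 for z ≥ 1/2.

Its expected charge per unit of weight, over both stages, is

f(z) + (1 − f(z))z = 1 − (1 − f(z))(1 − z).

In the three ranges, the product (1 − f(z))(1 − z) equals (1 − z)², 2(1 − z)(1 − 2z), and 0. Each is at least 1 − 2z in its range. The expected weight of the solution is therefore at most 2w·x.

Three thresholds can produce at most (|U| + 1)³ sets U′. Trying all those without an inconsistent triple makes the algorithm deterministic.

(ii) Replace each element a by three elements (a, i), where (a, i) has sort i. Put κ((a,i), (b,j)) = κ(a, b), and for i ≠ j let (a,i) ≈ (b,j) exactly when a = b. All triples are consistent, and the forbidden subsets are the sets B × {1,2,3} for the blocks B. □

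## 5. Properties derived from Turing machines

Let M be a deterministic Turing machine, started in a nonhalting state on a blank tape with cells 1, 2, …. After a routine modification, we may assume that M never moves left of cell 1, and that it visits every cell if it does not halt.

Encoding computation tables by local conditions is a standard idea (see, for example, [9]). In our encoding, any cycle among the blocks forces a halting computation to be written along it. The table is indexed by the distance between two elements, which allows it to be written on every hypergraph of large girth.

**Lemma 7.** *From M and k ≥ 2 one can compute families 𝒜 and ℬ as in Section 4 with the following properties.*

*(i) If M does not halt, the blocks of every model form an acyclic hypergraph.*

*(ii) If M halts, there is a constant g for which the following holds. From any k-uniform hypergraph H of girth greater than g, one can construct in polynomial time a model whose blocks are the edges of H, each enlarged by k new elements of its own.*

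**Proof.** *The table.* Consider the alphabet consisting of the tape symbols, the *head symbols* (a state paired with a tape symbol), and a separator #. Let □ be the blank and ▷ the initial head symbol.

Let δ(a, b, c) be the next content of a cell holding b between a and c, where # counts as a neighbor without a head and δ(a, #, c) = #. We leave δ undefined if an argument contains the halting state or if two arguments are head symbols.

For a width ℓ ≥ 2, define a partial sequence by

t₀ = #, t₁ = ▷, t₂ = … = t_ℓ = □, t_{ℓ+1} = #,

t_{d+ℓ+1} = δ(t_{d−1}, t_d, t_{d+1}) for d ≥ 1.

An entry is undefined if δ or one of its arguments is undefined. Until M halts or reaches cell ℓ, the sequence lists the successive configurations, separated by #. Say that it *overflows* if some head symbol is immediately followed by #.

If M does not halt, the sequence overflows for every ℓ.

If M halts, choose ℓ larger than every visited cell. Then there is no overflow. Moreover, the halting symbol produces three consecutive undefined entries in the next row, and this interval grows by two in each subsequent row. Once it has length at least ℓ, all later entries are undefined. So only finitely many entries are defined.

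*The models.* Each element has a *kind* in {0, 1, …, k}. Elements of kind 0 are *vertices*, and the others are *links*. There are binary relations E, A, T, S, subject to these conditions:

- **(A1)** E is an equivalence relation, and distinct equivalent elements have different kinds.
- **(A2)** If A(x, y) and A(x, z), then y = z.
- **(A3)** If A(x, z), A(y, z) and x ≠ y, then T(x, y).
- **(A4)** If T(x, y), E(y, z) and y ≠ z, then S(x, z).

There are further relations F, W, and R_a for each symbol a. Write I for the identity relation and use juxtaposition for composition, read from left to right. We require:

- **(A5)** I ∪ S ⊆ F, FS ∩ I = ∅, FS ⊆ F ∪ W, and SF ∩ WS = ∅.
- **(A6)** I ∪ WS ⊆ R_#, S ⊆ R_▷, and FS ∩ FSS ⊆ R_□.
- **(A7)** ((R_a S ∩ R_b)S ∩ R_c)W ⊆ R_{δ(a,b,c)} whenever δ(a, b, c) is defined.
- **(A8)** R_a S ∩ R_# = ∅ for every head symbol a.

To express these with three variables, introduce a new relation for each compound subterm of a left-hand side. Require it to contain the composition, intersection or union of the relations for its two parts, and use it in place of the subterm. By monotonicity, the resulting conditions imply (A5)–(A8). Conversely, if (A5)–(A8) hold, the new conditions are met by giving each new relation the value of its subterm. This defines 𝒜.

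A block consists of E-equivalent links x₁, …, x_k of kinds 1, …, k and distinct vertices v₁, …, v_k with A(x_j, v_j) for all j. This defines ℬ. By (A1) and (A2), a block of a model is determined by any one of its links. Hence distinct blocks share only vertices.

*Proof of (i).* Suppose that the blocks of a model contain a cycle B₀, v₀, B₁, v₁, …, B_{h−1}, v_{h−1}. Here h ≥ 2, indices are taken modulo h, and v_i ∈ B_i ∩ B_{i+1}.

Let y_i be the link of B_i attached to v_i, and let y′_i be the link of B_{i+1} attached to v_i. Then y_i ≠ y′_i and y′_i ≠ y_{i+1}. So (A3) and (A4) give S(y_i, y_{i+1}) for all i.

Let ℓ be the least nonnegative integer such that F(y_i, y_{i+ℓ}) fails for some i. It exists, because FS ∩ I = ∅ excludes F(y₀, y_{h−1}). Also ℓ ≥ 2, because I ∪ S ⊆ F.

Suppose that F(y_i, y_{i+ℓ}) fails. By minimality F(y_i, y_{i+ℓ−1}) holds, so FS ⊆ F ∪ W gives W(y_i, y_{i+ℓ}). Then SF ∩ WS = ∅ shows that F(y_{i+1}, y_{i+ℓ+1}) fails too. Going around the cycle, we obtain W(y_i, y_{i+ℓ}) for every i.

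Take the table of width ℓ. We claim that R_{t_d}(y₀, y_d) holds whenever t_d is defined. For d ≤ ℓ + 1 this follows from (A6), and for larger d it follows by induction from (A7). Since M does not halt, the table overflows. This contradicts (A8).

*Proof of (ii).* Choose a width ℓ without overflow and an integer n ≥ ℓ + 1 such that t_d is undefined for d > n. Put g = 4n + 6.

The elements of the model are the vertices of H and one link (e, v) for each incidence v ∈ e. The links of an edge receive the kinds 1, …, k and form one E-class. Each vertex is a class by itself. Let A attach (e, v) to v, and let T and S be the least relations satisfying (A3) and (A4). The blocks are then as stated.

The relation S leads from (e, v) to (e′, v′) exactly when v ∈ e′, e′ ≠ e and v′ ≠ v. An S-walk of length d between links thus gives a nonbacktracking walk of length 2d + 1 in the incidence graph. The union of two different nonbacktracking walks with the same ends contains a cycle. Since the girth exceeds 4n + 6, the relations S⁰ = I, S¹, …, S^{n+1} are pairwise disjoint.

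For a set D of nonnegative integers, let S^D be the union of the S^d with d ∈ D. Define

F = S^{{0,…,ℓ−1}}, W = S^ℓ, R_a = S^{{d : t_d = a}}.

We always have S^D S^{D′} = S^{D+D′}. We also have S^D ∩ S^{D′} = S^{D∩D′} for D, D′ ⊆ {0, …, n+1}, and this covers every intersection in (A5)–(A8). So it suffices to check those conditions on the sets of exponents. There, (A5) is immediate, (A6) and (A7) restate the definition of the table, and (A8) says that it does not overflow. □

We need one more fact, whose proof is postponed to Section 6. It is essential that k does not depend on g.

**Lemma 8.** *For every C ≥ 1 there is k ≥ 2 such that the following is NP-hard for every fixed g. Given a k-uniform hypergraph H of girth greater than g and a positive integer t, distinguish τ(H) ≤ t from τ(H) > Ct.*

**Theorem 9.** *For every constant C ≥ 2 there is an algorithm that translates a Turing machine M into a finite set Ω_M of graphs such that:*

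*(i) if M does not halt on the blank tape, then ND(Ω_M) is 2-approximable, with arbitrary nonnegative weights;*

*(ii) if M halts on the blank tape, then ND(Ω_M) is NP-hard to approximate within C, even with unit weights.*

**Proof.** Take k from Lemma 8 for the constant C + 1. Compute 𝒜 and ℬ by Lemma 7, then 𝒬 as in Section 4, and then Ω_M and L by Theorem 4.

If M does not halt, Lemma 7(i) and Theorem 6(i) show that SD(𝒬) is 2-roundable. Theorem 4(i) then gives (i).

If M halts, take g from Lemma 7(ii), and let (H, t) be an instance of the problem in Lemma 8. By taking L² disjoint copies, we may assume t ≥ L². Adding elements of degree one to the edges does not change τ(H). So Lemma 7(ii), Theorem 6(ii) and Theorem 4(ii) produce in polynomial time a graph G with

τ(H) − L² ≤ opt(G) ≤ τ(H).

If τ(H) ≤ t, then opt(G) ≤ t. If τ(H) > (C + 1)t, then opt(G) > Ct. This gives (ii). □

**Corollary 10.** *Assume P ≠ NP, and let c ≥ 2. Every recursively enumerable collection of finite sets Ω for which ND(Ω) is c-approximable omits some finite set whose problem is 2-approximable. In particular, it is undecidable whether ND(Ω) is c-approximable for a given finite Ω.*

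**Proof.** Apply Theorem 9 with C = c. If the collection omitted no such set, it would contain Ω_M exactly when M does not halt. The nonhalting machines would then be recursively enumerable. □

For example, assume P ≠ NP and take any sound, recursively axiomatized theory in which these statements can be expressed. Then some ND(Ω) with finite Ω is 2-approximable, although the theory cannot prove it to be even 1000-approximable.

## 6. Proof of Lemma 8

We first obtain hard instances of bounded degree by the set cover reduction of Lund and Yannakakis [20]. We then increase the girth with a sparse random hypergraph of the kind introduced by Erdős and Hajnal [10]. A product with one fixed such hypergraph keeps the reduction deterministic. Kun [17] used related products for this purpose.

### 6.1. Instances of bounded degree

An instance of *label cover* is a bipartite graph with edge set E, a nonempty label set for each node, and for each edge uv a map p_{uv} from the labels of its left end u to those of its right end v. Labels a at u and b at v satisfy the edge if p_{uv}(a) = b. We use the following consequence of the PCP theorem and parallel repetition [23], in the bounded-occurrence form of Feige [11].

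> For every η > 0 there is a constant R such that, on instances whose degrees and label set sizes are at most R, it is NP-hard to distinguish whether all edges can be satisfied or at most an η fraction can.

Put γ = 2C and fix η < 1/(8γ²). Form a hypergraph with a vertex (u, a) of weight deg(u) for each node u and each of its labels a. For each edge uv and each set D of labels of v, include the hyperedge

{(u, a) : p_{uv}(a) ∈ D} ∪ {(v, b) : b ∉ D}.

A labeling that satisfies all edges gives a hitting set of weight 2|E|.

Conversely, suppose that a hitting set has weight at most 2γ|E|, and let Λ(u) be its set of labels at u. Taking D = Λ(v) shows that every edge uv is satisfied by some pair in Λ(u) × Λ(v). The average of |Λ(u)| + |Λ(v)| over the edges is at most 2γ. So at least half of the edges have |Λ(u)| + |Λ(v)| ≤ 4γ, and hence |Λ(u)||Λ(v)| ≤ 4γ². Random labels from these sets satisfy an expected fraction of at least 1/(8γ²) > η of the edges.

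Replace each vertex by as many copies as its weight, and each hyperedge by all choices of one copy of each of its vertices. Then pad every hyperedge to size k = 2R with new vertices of degree one. Neither step changes the optimum.

We obtain a k-uniform hypergraph H₀, with degrees bounded by a constant, for which it is NP-hard to distinguish

τ(H₀) ≤ 2|E| from τ(H₀) > 4C|E|. (2)

### 6.2. Increasing the girth

Since the degrees are bounded, we can greedily color the vertices of H₀ with a constant number q ≥ k of colors so that the coloring is injective on the union of any two intersecting or equal edges. Write col(v) for the color of v.

We claim that for some N there is a k-uniform hypergraph K on {1, …, q} × {1, …, N} with two properties:

- its girth exceeds g;
- for any k distinct colors and any choice of at least N/2 vertices of each, some edge consists of one chosen vertex of each of these colors.

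To see this, include each set of k vertices with distinct colors independently with probability αN^{1−k}, where α = k·2^{k+3}. Each choice in the second property contains at least αN/2^k = 8kN edges in expectation. By the Chernoff bound, it contains fewer than 4kN with probability at most e^{−kN}. There are at most q^k·2^{kN} choices, so with probability tending to 1 they all contain at least 4kN edges.

The expected number of incidence cycles of length 2j is at most

(qN)^j (qN)^{(k−2)j} (αN^{1−k})^j = (αq^{k−1})^j,

which does not depend on N. So with probability tending to 1 there are fewer than N cycles of length at most g. Deleting an edge from each proves the claim. We fix one such K, which depends only on k, q and g.

Let H have vertex set V(H₀) × {1, …, N}. For each edge e of H₀, include {(v, i_v) : v ∈ e} whenever {(col(v), i_v) : v ∈ e} is an edge of K.

The map (v, i) ↦ (col(v), i) induces a homomorphism from the incidence graph of H to that of K. It is injective on every neighborhood, because the vertices of an edge of H₀ have distinct colors and distinct intersecting edges have distinct color sets. A cycle is therefore mapped to a nonbacktracking closed walk. Hence H has girth greater than g.

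All copies of the vertices in a hitting set of H₀ form a hitting set of H. Conversely, given a hitting set of H, the vertices of H₀ with more than N/2 copies in it form a hitting set of H₀, by the second property of K. Thus

Nτ(H₀)/2 ≤ τ(H) ≤ Nτ(H₀).

With t = 2N|E|, the lemma follows from (2). □

## 7. Concluding remarks

Unless P = NP, the node-deletion problems that share the ratio 2 of vertex cover cannot be effectively characterized, even among properties with finitely many forbidden induced subgraphs. They cannot even be effectively separated from the problems that are hard to approximate within any prescribed constant. An effective classification must therefore restrict the properties considered, for instance to the matroidal ones of [12, 13].

Our construction depends on forbidding *induced* subgraphs, since its conditions force edges to be present. It leaves open whether ratio 2 is decidable for properties given by finitely many forbidden subgraphs. It also leaves open whether the finite sets Ω for which ND(Ω) is not 2-approximable can be recursively enumerated.
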